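# The price of the Cholesky parametrization for sparse precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well a sparse $p\times p$ precision matrix with spectrum in $[1/\gamma,\gamma]$ can be approximated and estimated through a sparse Cholesky factor when the ordering of the variables is free. For graphs of fixed maximal degree $d\ge3$, and for $p$ larger than a power of $k$, the worst-case Kullback error achievable with $kp$ coefficients is of exact order $p\,k^{-\alpha}(\log k)^{-2-2\alpha}$, where $\alpha=2\log\frac{\gamma+1}{\gamma-1}/\log(d-1)$. A uniformly random ordering attains this order. When only the average degree is bounded, the error per variable decays more slowly than any power of $k$, and we determine it up to a power of $\log k$. In high dimension, we deduce lower bounds that hold simultaneously for all sparse least-squares and Lasso fits of the Cholesky factor in all orderings. For bounded maximal degree, we also obtain the exact rate of Verzelen's ChoSelect procedure with a penalty of order $\log p/n$ per coefficient.

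**AMS 2000 subject classifications:** Primary 62H12; secondary 62J05, 65F50, 05C50.

**Keywords and phrases:** Precision matrix, Cholesky decomposition, directed graphical models, variable ordering, Ramanujan graphs, Kullback divergence.

## 1. Introduction

A large precision matrix $\Omega$ can be regularized by setting to zero either its own entries or those of its Cholesky factor. The second strategy reduces the problem to $p$ linear regressions, but it requires an ordering of the variables.

Verzelen [17] introduced ChoSelect, a penalized likelihood procedure of the second kind. He proved an oracle inequality for its Kullback risk and established minimax optimality when the factor is sparse in a known ordering. His introduction leaves open which of the two kinds of sparsity should be preferred. Section 1 of the technical appendix [18] approaches the question numerically: after a random permutation of the variables, the Cholesky-based procedures fall behind the graphical Lasso on the less sparse examples. One may hope that a good data-driven ordering would extend the parametric rates of [17] to all sparse, well-conditioned precision matrices. We show that it cannot, and we compute the rates that take their place.

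A bad ordering can make the factor of a sparse matrix dense (Rothman et al. [14]), and on some sparse graphs every ordering creates quadratically many non-zero entries (Lipton, Rose and Tarjan [7]). Counting non-zero entries gives no risk bound, however, because most of them are tiny. Indeed, Kyng and Sachdeva [6] build sparse approximate factors for all graph Laplacians by using a random ordering. Schäfer, Katzfuss and Owhadi [15] obtain small Kullback error with polylogarithmically many entries per row for Green's functions of elliptic operators. Guinness [4] observes empirically that random orderings work well for spatial data. On the statistical side, Liu and Ren [8] assume that the factor decays in a known ordering, while van de Geer and Bühlmann [16] and Oh et al. [12] search for an ordering in which it is sparse. To our knowledge, the best error achievable over all orderings was not known for sparse, well-conditioned matrices.

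Our main result gives the worst-case number of entries of a given magnitude that the factor must contain in every ordering. To illustrate its consequences, suppose that the graph of $\Omega$ has maximal degree 10, that its spectrum lies in $[1/2,2]$, and that $p$ is a large fixed power of the sample size $n$. A Kullback risk of order $\log n/n$ per variable is then achievable. In contrast, maximum likelihood in a directed model with at most $n/\log n$ parents per node has worst-case risk of exact order
$$\frac1{\sqrt n\,\log^2n}$$
per variable, even if the ordering and the graph are chosen by an oracle who sees both $\Omega$ and the data. If only the average degree is bounded, this risk becomes $\exp\{-2\sqrt{\log 9\,\log n}+O(\log\log n)\}$.

Section 2 fixes the notation. The approximation results are stated in Section 3 and the risk bounds in Section 4. Their scope is discussed in Section 5, and Sections 6–8 contain the proofs.

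## 2. Preliminaries

### 2.1. Orderings and regressions

We observe the $n\times p$ matrix $\mathbf X$ of $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Omega^{-1}$. We write $\mathcal K(\Omega;\Omega')$ for the Kullback divergence of $\mathcal N(0,\Omega^{-1})$ from $\mathcal N(0,\Omega'^{-1})$. The set $\mathcal B_{\rm op}(\gamma)$ consists of the symmetric matrices with spectrum in $[1/\gamma,\gamma]$, and $|\cdot|_0$ counts non-zero entries.

Given an ordering $\prec$ of the variables, let $t_v$ be the row vector of coefficients in the regression of $X_v$ on its predecessors, padded with zeros. Let $s_v$ be the residual variance. If $t$ is the matrix with rows $t_v$, then $\Omega=T^*S^{-1}T$ with $T=I-t$ and $S=\mathrm{diag}(s_v)$. With $U=U_v:=\{w:w\succeq v\}$ and $\delta_v$ the $v$-th basis vector,
$$t_v^*=-\Omega_{U^cU}\,(\Omega_{UU})^{-1}\delta_v\quad\text{on }U^c.\tag{1}$$

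Let $\Omega\in\mathcal B_{\rm op}(\gamma)$. Then $1/\gamma\le s_v\le\gamma$, and $\|t_v\|^2\le\gamma\, t_v\Sigma t_v^*\le\gamma^2$. If $\Omega'$ has parameters $(t',s')$ in the same ordering, the chain rule gives
$$2\mathcal K(\Omega;\Omega')=\sum_v\Big[\log\frac{s_v'}{s_v}+\frac{s_v+(t_v-t_v')\Sigma(t_v-t_v')^*}{s_v'}-1\Big].$$
Minimizing over $s'$ yields the first of the following bounds, and taking $s'=s$ yields the second:
$$\mathcal K(\Omega;\Omega')\ge c_\gamma\sum_v\big(\|t_v-t_v'\|^2\wedge1\big),\qquad \min_{s'}\mathcal K(\Omega;\Omega')\le\frac{\gamma^2}2\|t-t'\|_F^2.\tag{2}$$
A row of $t$ has at most $\gamma^2/\lambda$ entries whose square is at least $\lambda$. Hence, for every $\lambda>0$,
$$\mathcal K(\Omega;\Omega')\ge c_\gamma'\,\lambda\,\#\big\{(v,w):t_v[w]^2\ge\lambda,\ (t_v[w]-t_v'[w])^2\ge\lambda\big\}.\tag{3}$$

### 2.2. Notations

We fix $\gamma>1$ and an integer $d\ge3$. Unless stated otherwise, $c$ and $L$ are positive constants that depend only on $(\gamma,d)$ and may differ at each occurrence. The same dependence is allowed in $\asymp$, in $O(\cdot)$, and in the words "large" and "small".

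We consider two classes of precision matrices:

- $\mathcal G_1[d,p]$ contains the matrices of $\mathcal B_{\rm op}(\gamma)$ with at most $d$ non-zero off-diagonal entries in each row.
- $\mathcal G_2[d,p]$ contains those with at most $dp$ non-zero off-diagonal entries in total.

Set
$$q=\frac{\gamma-1}{\gamma+1},\qquad a=2\log\frac1q,\qquad\alpha=\frac a{\log(d-1)},\qquad\beta=\frac\alpha{1+\alpha}.$$
For $0<\lambda<1$, we write $\Lambda=\log(1/\lambda)$ and define
$$\psi_1^-(\lambda)=\psi_1^+(\lambda)=\frac{\lambda^\beta}{\Lambda^2},\qquad\psi_2^-(\lambda)=\Lambda^{-1}e^{-2\sqrt{a\Lambda}},\qquad\psi_2^+(\lambda)=\Lambda^{3/2}e^{-2\sqrt{a\Lambda}}.$$

## 3. Approximation by sparse Cholesky factors

**Theorem 3.1.** *Let $i\in\{1,2\}$ and let $\lambda>0$ be small enough.*

*(a) If $p\ge\lambda^{-L}$, there is $\Omega\in\mathcal G_i[d,p]$ such that, in every ordering, at least $cp\,\psi_i^-(\lambda)/\lambda$ entries of $t$ satisfy*
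$$\lambda\le t_v[w]^2\le L\lambda.$$

*(b) Let $p\ge1$ and $\Omega\in\mathcal G_i[d,p]$. With each ordering one can associate a matrix $t'$, supported on $\{(v,w):w\prec v\}$ and with at most $1/(\lambda\Lambda)$ non-zero entries per row, such that for a uniformly random ordering*
$$\mathbb E\big[\|t-t'\|_F^2+\lambda|t'|_0\big]\le Lp\,\psi_i^+(\lambda).$$

Let $\mathcal A_k(\Omega)$ be the infimum of $\mathcal K(\Omega;\Omega')/p$ over all $\Omega'$ that satisfy $|t'|_0\le kp$ in some ordering. This is the smallest error per variable of a directed Gaussian graphical model with at most $kp$ edges.

**Corollary 3.2.** *For $k$ large and $p\ge k^L$,*
$$\sup_{\Omega\in\mathcal G_1[d,p]}\mathcal A_k(\Omega)\asymp k^{-\alpha}(\log k)^{-2-2\alpha},$$
$$c\,\frac{e^{-2\sqrt{a\log k}}}{\log k}\le\sup_{\Omega\in\mathcal G_2[d,p]}\mathcal A_k(\Omega)\le L(\log k)^{3/2}e^{-2\sqrt{a\log k}}.$$
*For each $\Omega$ in the relevant class, a uniformly random ordering achieves the upper bound with probability at least $1/2$.*

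**Remark 3.1.** The exponent $\alpha$ is the one suggested by the polynomial approximation argument of Demko, Moss and Smith [3], which applies to any ordering. In the worst case over $\mathcal G_1[d,p]$, the best ordering improves on $k^{-\alpha}$ only by the stated logarithmic factor.

## 4. Risk analysis

### 4.1. Arbitrary choice of the ordering and of the graph

**Definition 4.1.** A positive definite matrix $\widehat\Omega$ is a *$D$-sparse regression fit* if its coefficients $\widehat t$ in some ordering have the following property. For each $v$, we have $|\widehat t_v|_0\le D$, and there is $\kappa_v\in\mathbb R$ such that
$$\mathbf X_w^*(\mathbf X_v-\mathbf X\widehat t_v^{\,*})=\kappa_v\,\mathrm{sign}(\widehat t_v[w])\quad\text{whenever }\widehat t_v[w]\ne0.\tag{4}$$

The case $\kappa_v=0$ covers maximum likelihood on every directed acyclic graph with in-degree at most $D$. It therefore includes ChoSelect, its two-stage version, and the estimator of [16]. The case $\kappa_v>0$ covers $D$-sparse solutions of $l_1$-penalized regressions, as in Huang et al. [5], with arbitrary tuning in each row.

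**Theorem 4.2.** *Let $i\in\{1,2\}$, let $n$ be large, and let $1\le D\le n$. Assume that $p\ge n^L$ and $\log p\le cn\psi_i^-(1/n)$. There is $\Omega\in\mathcal G_i[d,p]$ such that, with probability at least $1-2e^{-n}$, all $D$-sparse regression fits simultaneously satisfy*
$$\mathcal K(\Omega;\widehat\Omega)\ge\frac{cp\,\psi_i^-(1/n)}{1+D\log(p)/n}.$$
*Conversely, for each $\Omega\in\mathcal G_i[d,p]$ there is a directed acyclic graph with in-degree at most $n/\log n$ whose maximum likelihood estimator has risk at most $Lp\,\psi_i^+(1/n)$.*

**Remark 4.1.** When $p$ is a large fixed power of $n$ and $D=\lfloor n/\log n\rfloor$, the two bounds match on $\mathcal G_1[d,p]$. The rate is then $p\,n^{-\beta}/\log^2n$.

### 4.2. The rate of ChoSelect

Fix $K>1$ and a sufficiently small constant $c_K>0$. Given an ordering, ChoSelect chooses for each $v$ a set $m$ of at most $D=\lfloor c_Kn/\log p\rfloor$ predecessors that minimizes
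$$\log\widehat s_{v,m}+pen(m),\qquad pen(m)=K\frac{|m|}{n-|m|}\big(1+\sqrt{2\log p}\big)^2.$$
Here $\widehat s_{v,m}$ is the mean squared least-squares residual. The resulting maximum likelihood estimator is denoted $\widetilde\Omega_\prec$. In the next statement, constants may also depend on $K$ and $c_K$.

**Theorem 4.3.** *Let $i\in\{1,2\}$, let $n$ be large, and assume that $n^L\le p\le e^{cn}$. If $\prec$ is uniformly random and independent of the data, then*
$$\sup_{\Omega\in\mathcal G_i[d,p]}\mathbb E\big[\mathcal K(\Omega;\widetilde\Omega_\prec)\big]\le Lp\,\psi_i^+\Big(\frac{\log p}n\Big).$$
*On the other hand,*
$$\sup_{\Omega\in\mathcal G_i[d,p]}\mathbb E\Big[\min_\prec\mathcal K(\Omega;\widetilde\Omega_\prec)\Big]\ge cp\,\psi_i^-\Big(\frac{\log p}n\Big).$$

**Remark 4.2.** In this range of $p$, no rule for ordering the variables improves the worst-case risk of ChoSelect over $\mathcal G_1[d,p]$ by more than a constant factor compared with a random permutation.

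### 4.3. Comparison with direct estimation

The following standard bound shows that these slow rates come from the parametrization.

**Proposition 4.4.** *If $1\le\log p\le n$, the maximum likelihood estimator over $\mathcal G_2[d,p]$ has Kullback risk at most $Lp\log(p)/n$, uniformly over $\mathcal G_2[d,p]$.*

## 5. Discussion

A directed model with in-degree $k$ has a precision matrix with at most $k(k+1)p$ non-zero off-diagonal entries. For bounded sparsity and bounded spectrum, the comparison raised in [17] is therefore one-sided as far as worst-case rates are concerned. Sparsity of the precision matrix yields the rate $p\log(p)/n$ on both kinds of models. Sparse regression fits do not yield it on undirected models, whatever the ordering.

Our lower bounds require $p$ to exceed a power of $n$ or $k$, and we have not optimized this power or the constants. For $\mathcal G_2[d,p]$, a factor $\Lambda^{5/2}$ remains between the upper and lower bounds.

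## 6. Proof of the lower bound in Theorem 3.1

### 6.1. Main proposition

Let $\Delta\ge3$, and put $b=\Delta-1$ and $\theta=q/\sqrt b$. We call a connected bipartite $\Delta$-regular graph *$r$-admissible* if its girth exceeds $4r$ and its adjacency eigenvalues other than $\pm\Delta$ have modulus at most $0.95\Delta$.

Marcus, Spielman and Srivastava [11] proved that the edges of any $\Delta$-regular graph can be given signs so that the signed adjacency matrix $W$ has largest eigenvalue at most $2\sqrt b$. For a bipartite graph $G$, the spectrum of $W$ is symmetric, so $\|W\|\le2\sqrt b$. Define
$$Q=(1+q^2)I-\theta W,\qquad\Omega_G=Q/(1-q^2).$$
The spectrum of $Q$ lies in $[(1-q)^2,(1+q)^2]$, and thus $\Omega_G\in\mathcal B_{\rm op}(\gamma)$.

In Sections 6.1 and 6.4, constants depend only on $\gamma$. In particular, they do not depend on $\Delta$.

**Proposition 6.1.** *There is $c_0>0$ such that the following holds for every large multiple $r$ of $6$. If $G$ is $r$-admissible with $N$ vertices, then in every ordering at least $cNb^r/r^2$ regression coefficients of $\Omega_G$ satisfy*
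$$c_0\theta^r\le|t_v[w]|\le3\theta^r.$$

The non-backtracking operator acts on functions of directed edges by
$$\Gamma f(x,y)=\frac1b\sum_{z\sim y,\ z\ne x}f(y,z).$$
For a vertex set $U$, let $h^U$ be the $[0,1]$-valued solution of
$$h^U(x,y)=\frac{\mathbf 1_{y\in U}}{1+q^2-q^2\,\Gamma h^U(x,y)}.\tag{5}$$
This is the classical recursion for Green's functions on trees [1]. Its right side is a monotone $q^2$-contraction of the $[0,1]$-valued functions in the supremum norm. Hence the solution exists, is unique, and increases with $U$.

We use two lemmas, whose proofs are given in Section 6.4.

**Lemma 6.2.** *Let $G$ be $r$-admissible. For each ordering and each $v$, there is a vector $\widetilde t_v$ with $\|t_v-\widetilde t_v\|\le Lq^{2r}$ and the following property. If $v=x_0,x_1,\dots,x_r=w$ is a path and $w\prec v$, then*
$$|\widetilde t_v[w]|=y_0\,\theta^r\prod_{j=1}^{r-1}h^{U_v}(x_{j-1},x_j)\quad\text{for some }y_0\in[1/2,2].$$

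**Lemma 6.3.** *There are $c_1,L_0>0$ such that the following holds for every large multiple $r$ of $6$ and every $r$-admissible graph with $N$ vertices. Let $A$ be a vertex set of density $\mu=|A|/N\in[c_1/(2r),c_1/r]$. Let $F$ be a $[0,2]$-valued function of undirected edges, with mean at most $2\mu/(1-q^2)$, such that $F\ge1$ on every edge meeting $A$. Then at least $cNb^r/r^2$ paths of length $r$ have both ends in $A$, have no interior vertex in $A$, and have total $F$-weight at most $L_0$.*

*Proof of Proposition 6.1.* Fix an ordering, and let $A$ consist of its first $\lfloor c_1N/r\rfloor$ vertices. The girth condition gives $N\ge2^{2r}$, so the density $\mu$ of $A$ lies in the required range.

Put $h=h^{A^c}$ and $f=1-h$. By (5),
$$f(x,y)\le\mathbf 1_{y\in A}+q^2\,\Gamma f(x,y).$$
Since $\Gamma$ preserves the mean, the mean of $f$ is at most $\mu/(1-q^2)$. Moreover, $f(x,y)=1$ when $y\in A$. Lemma 6.3 therefore applies to $F(\{x,y\})=f(x,y)+f(y,x)$.

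Consider one of the paths it provides. Call its later end $v$ and its earlier end $w$. By the girth condition, different unoriented paths give different pairs $(v,w)$. As $v\in A$, we have $A^c\subset U_v$, and so $h^{U_v}\ge h$. For $y\notin A$, equation (5) gives $h(x,y)\ge1/2$, whence $h(x,y)\ge e^{-2f(x,y)}$. By Lemma 6.2,
$$2c_0\theta^r\le|\widetilde t_v[w]|\le2\theta^r,\qquad c_0:=e^{-2L_0}/4.$$

In each row, the number of entries with $|t_v[w]-\widetilde t_v[w]|>c_0\theta^r$ is at most $Lq^{4r}\theta^{-2r}=Lq^{2r}b^r$. After discarding them, at least $Nb^r(c/r^2-Lq^{2r})$ pairs remain. This proves the claim for large $r$. $\square$

### 6.2. First case: the class $\mathcal G_1[d,p]$

Take $\Delta=d$. By Paredes [13, Theorem 1.10], for every large $N_0$ there is a $d$-regular graph with $(1+o(1))N_0$ vertices, girth at least $\frac15\log_bN_0$, and all non-trivial eigenvalues of modulus at most $2\sqrt b+0.02\le0.95d$. Taking bipartite double covers, we obtain $r$-admissible graphs with $N\le b^{Lr}$ for all large $r$.

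Let $r$ be the largest multiple of 6 such that $c_0^2\theta^{2r}\ge\lambda$. Then
$$r\asymp\Lambda,\qquad\theta^{2r}\asymp\lambda,\qquad b^r\asymp\lambda^{\beta-1},\qquad N\le\lambda^{-L}\le p.$$
Let $\Omega$ be block diagonal, with $\lfloor p/N\rfloor$ copies of $\Omega_G$ and an identity block. In any ordering, the regression coefficients within a block are those of $\Omega_G$ in the induced ordering. Proposition 6.1 thus provides $cp\lambda^{\beta-1}/\Lambda^2$ entries with square in $[\lambda,L\lambda]$. $\square$

### 6.3. Second case: the class $\mathcal G_2[d,p]$

We now place a graph of large degree on a small fraction of the variables. Let $r$ be a multiple of 6 nearest to $\sqrt{\Lambda/a}$, and define $b_0$ by $c_0^2(q^2/b_0)^r=\lambda$. Then $\log b_0=\Lambda/r+O(1)\asymp r$. The prime number theorem in arithmetic progressions, with its classical error term, provides a prime $b\equiv1\pmod4$ in $[(1-1/r)b_0,b_0]$. For this $b$ and $\Delta=b+1$,
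$$\lambda\le c_0^2\theta^{2r}\le L\lambda,\qquad b^r\asymp e^{-ar}/\lambda,\qquad\Delta\asymp e^{\Lambda/r}.$$

Choose a prime $b'\equiv1\pmod4$ in $(b^{2r},2b^{2r}]$. Lubotzky, Phillips and Sarnak [10] construct a connected $\Delta$-regular graph with at most $b'^3$ vertices and girth at least $2\log_bb'>4r$, whose eigenvalues other than $\pm\Delta$ have modulus at most $2\sqrt b$. If it is not bipartite, we pass to its double cover. This gives an $r$-admissible graph with $\Delta N\le b^{Lr}\le\lambda^{-L}\le p$.

Let $\Omega$ consist of $\lfloor p/(\Delta N)\rfloor$ copies of $\Omega_G$ and an identity block. It has at most $p$ non-zero off-diagonal entries. By Proposition 6.1, in every ordering the number of coefficients with square in $[\lambda,L\lambda]$ is at least
$$c\,\frac{p\,b^r}{\Delta r^2}\ge\frac{cp}{\lambda\Lambda}\,e^{-ar-\Lambda/r}\ge\frac{cp}\lambda\,\psi_2^-(\lambda),$$
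because $ar+\Lambda/r=2\sqrt{a\Lambda}+O(1)$. $\square$

### 6.4. Technical lemmas

*Proof of Lemma 6.2.* Write $U=U_v$ and $h=h^U$, and set
$$y_0=\Big(1+q^2-\theta^2\sum_{z\sim v}h(v,z)\Big)^{-1}.$$
The expression in parentheses lies in $[1-\theta^2,1+q^2]$, so $y_0\in[1/2,2]$.

The non-backtracking paths $v=x_0,\dots,x_j$ with $j\le2r$ have distinct endpoints. Define $y[v]=y_0$ and, along these paths,
$$y[x_j]=\theta\,W[x_{j-1},x_j]\,h(x_{j-1},x_j)\,y[x_{j-1}].$$
Set $y=0$ elsewhere. The vector $y$ is supported in $U$, and $(Qy)[v]=1$. If $x_j\in U$ and $1\le j<2r$, then (5) gives
$$(Qy)[x_j]=\frac{y[x_j]}{h(x_{j-1},x_j)}-\theta\,W[x_{j-1},x_j]\,y[x_{j-1}]=0.$$
The remaining coordinates of $Q_{UU}y$ involve $y$ only at distances $2r-1$ and $2r$ from $v$. The restriction of $y$ to distance $j$ has norm at most $2\theta^j(\Delta b^{j-1})^{1/2}\le3q^j$. Therefore
$$\|y-(Q_{UU})^{-1}\delta_v\|\le L\|Q_{UU}y-\delta_v\|\le Lq^{2r}.$$

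Put $\widetilde t_v^{\,*}=-Q_{U^cU}y$. The norm bound follows from (1). If $w=x_r\prec v$, then $y$ vanishes at $w$ and at its neighbours at distance $r+1$ from $v$. Hence $|\widetilde t_v[w]|=\theta|y[x_{r-1}]|$, which is the stated product. $\square$

Let $(x_j)_{j\in\mathbb Z}$ be the stationary non-backtracking walk on an admissible graph. Its directed edges $e_j=(x_{j-1},x_j)$ are uniformly distributed and form a Markov chain with operator $\Gamma$. The reversed walk has the same law. Let $\xi=\pm1$ indicate the side of the bipartition that contains $x_0$.

**Lemma 6.4.** *Let $\rho=0.96$ and $m\ge0$. If $Y$ is a bounded function of $(e_j)_{j\le i}$ and $Y'$ is a bounded function of $(e_j)_{j\ge i+m}$, then*
$$\big|\mathbb E[YY']-\mathbb E[Y]\,\mathbb E[Y']-\mathbb E[\xi Y]\,\mathbb E[\xi Y']\big|\le L\rho^m\|Y\|_2\|Y'\|_2.$$
*In particular, if $Y,Y'\ge0$, then*
$$\mathbb E[YY']\le2\,\mathbb E[Y]\,\mathbb E[Y']+L\rho^m\|Y\|_2\|Y'\|_2.\tag{6}$$

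*Proof.* We use the decomposition of $\Gamma$ from Lubetzky and Peres [9]. Let $\varphi$ range over an orthonormal basis of adjacency eigenvectors, and let $\sigma$ be its eigenvalue. Put $\varphi^-(x,y)=\varphi(x)$ and $\varphi^+(x,y)=\varphi(y)$. The spaces $\mathrm{span}(\varphi^-,\varphi^+)$ are mutually orthogonal. They are invariant because
$$\Gamma\varphi^-=\varphi^+,\qquad b\,\Gamma\varphi^+=\sigma\varphi^+-\varphi^-.$$
On the orthogonal complement of their sum, $\Gamma f(x,y)=-f(y,x)/b$. This complement is thus invariant, and $\Gamma$ has norm at most $1/2$ on it.

If $|\sigma|\le0.95\Delta$, an eigenvalue $z$ of $\Gamma$ on the associated space solves $bz^2-\sigma z+1=0$. A non-real solution has modulus $b^{-1/2}$. A real eigenvalue satisfies $|z|\le1$, since $\Gamma$ is a contraction, and so $\Delta|z|\le b|z|+1/|z|=|\sigma|$. In both cases $|z|\le0.95$. Triangularizing in an orthonormal basis gives $\|\Gamma^m\|\le0.95^m+m\,0.95^{m-1}\le L\rho^m$ on this space.

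By the Markov property, $\mathbb E[YY']=\langle f,\Gamma^mf'\rangle$, where $f=\mathbb E[Y\mid e_i]$ and $f'=\mathbb E[Y'\mid e_{i+m}]$. The one-dimensional spaces associated with $\sigma=\pm\Delta$ contribute the two main terms. $\square$

*Proof of Lemma 6.3.* Put $J=r/3$. We first show that a walk started in $A$ escapes from it with probability bounded below. We then join two such escapes.

**Step 1.** Let $u_j=\mathbb P(x_0\in A;\ x_1,\dots,x_j\notin A)$. This sequence is non-increasing, and $u_0=\mu$. Let $H=\lceil1/\mu\rceil$ and $Z=\sum_{j=0}^{H-1}\mathbf 1_A(x_j)$. Then $\mathbb E[Z]\ge1$, while (6) gives $\mathbb E[Z^2]\le2H^2\mu^2+LH\mu\le L$. Hence $\mathbb P(Z\ge1)\ge c_2$ for a universal $c_2>0$. Splitting this event according to the last visit to $A$ gives
$$c_2\le\sum_{j=0}^{H-1}u_j\le J\mu+Hu_J.$$
We require $c_1\le c_2/2$. Then $J\mu\le c_2/2$, and $u_J\ge c_2\mu/4$.

Since $\|F\|_2^2\le L\mu$, inequality (6) also yields
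$$\mathbb E\Big[\mathbf 1_A(x_0)\sum_{j=1}^JF(e_j)\Big]\le LJ\mu^2+L\mu\le L\mu.$$
By Markov's inequality, there are a constant $L_1$ and a side $V$ of the bipartition such that the event
$$E=\Big\{x_0\in A\cap V;\ x_1,\dots,x_J\notin A;\ \sum_{j=1}^JF(e_j)\le L_1\Big\}$$
has probability at least $c_3\mu$, where $c_3=c_2/16$.

**Step 2.** Let $E'$ be the same event for the reversed walk $(x_{r-j})_j$. It has the same probability as $E$ and depends only on $e_{2J+1},\dots,e_{3J}$. As $r$ is even, $E$ and $E'$ force the same value of $\xi$. Lemma 6.4 gives
$$\mathbb P(E\cap E')\ge2c_3^2\mu^2-L\rho^J.$$
For $J<j\le2J$, two applications of (6) give
$$\mathbb E[\mathbf 1_A(x_0)F(e_j)\mathbf 1_A(x_r)]\le4\mu^2\,\mathbb E[F(e_j)]+L\rho^J\le L\mu^3+L\rho^J.$$
Consequently,
$$\mathbb P\Big(E\cap E'\cap\Big\{\sum_{J<j\le2J}F(e_j)<1\Big\}\Big)\ge(2c_3^2-Lc_1)\mu^2-LJ\rho^J,$$
where $L$ does not depend on $c_1$. Choosing $c_1$ small and then $r$ large makes the right side at least $c/r^2$.

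On this event, none of the middle $J$ edges meets $A$. The path $x_0,\dots,x_r$ therefore has all the required properties, with $L_0=2L_1+1$. It is uniformly distributed among $N\Delta b^{r-1}$ oriented paths, and the count follows. $\square$

## 7. Proof of the upper bound in Theorem 3.1

Any $\Omega\in\mathcal B_{\rm op}(\gamma)$ can be written as $[(1+q^2)I-2qM]/(1-q^2)$, with $M$ symmetric and $\|M\|\le1$. Let $C_j$ be the Chebyshev polynomials of the first kind. Their generating function gives, for every vertex set $U$,
$$(\Omega_{UU})^{-1}=\sum_{j\ge0}z_j\,C_j(M_{UU}),\qquad z_0=1,\quad z_j=2q^j\ \ (j\ge1).\tag{7}$$
We have $\|C_j(M_{UU})\|\le1$. Moreover, $C_j(M_{UU})\delta_v$ is supported within distance $j$ of $v$ in the graph of $\Omega$ induced on $U$. As in [3], it follows that $g=(\Omega_{UU})^{-1}\delta_v$ satisfies
$$\sum_{w\in U:\ \mathrm{dist}_U(v,w)\ge R}g[w]^2\le Lq^{2R}.\tag{8}$$

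We generate the random ordering by sorting independent uniform labels $\tau_v\in[0,1]$. Given $\tau_v=\tau$, the other vertices precede $v$ independently, each with probability $\tau$.

### 7.1. First case: the class $\mathcal G_1[d,p]$

Put $b=d-1$, $r=\lceil\Lambda/(a+\log b)\rceil$ and $\zeta=\beta\wedge(4\log b)^{-1}$. Then $q^{2r}\asymp\lambda b^r\asymp\lambda^\beta$.

Fix $v$, condition on $\tau_v=\tau$, and set $R=\lceil r(1+\zeta\tau)\rceil$. For $w\ne v$, let $\ell(w)$ be the smallest length of a path from $v$ to $w$ whose interior vertices all come after $v$. Set $\ell(w)=\infty$ if there is no such path. The value of $\ell(w)$ does not depend on whether $w\prec v$. We obtain $t_v'$ from $t_v$ by keeping the entries with $\ell(w)\le R$.

**Sparsity.** Deterministically, $|t_v'|_0\le Lb^{(1+\beta)r}\le L\lambda^{\beta^2-1}\le1/(\lambda\Lambda)$. By counting paths and using $be^{-\tau/2}\ge1.2$, we also get
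$$\mathbb E\big[|t_v'|_0\mid\tau\big]\le\tau\sum_{j=1}^Rd\,[b(1-\tau)]^{j-1}\le L\tau(be^{-\tau/2})^R\le Lb^r\,\tau e^{-r\tau/4}.\tag{9}$$

**Error.** Let $g=(\Omega_{U_vU_v})^{-1}\delta_v$. If $w\prec v$ and $\ell(w)>R$, every neighbour of $w$ in $U_v$ is at induced distance at least $R$ from $v$. By (1) and (8), $\|t_v-t_v'\|^2\le Lq^{2R}$.

For $\tau\le1/2$ we can gain a further factor $\tau$. Fix $w$, and fix the position relative to $v$ of every vertex other than $w$. Let $U=U_v\setminus\{w\}$ and $U^+=U\cup\{w\}$. Block inversion gives
$$(\Omega_{U^+U^+})^{-1}[w,v]=-(\Omega_{U^+U^+})^{-1}[w,w]\;\Omega_{wU}(\Omega_{UU})^{-1}\delta_v.$$
The diagonal entry on the right is at least $1/\gamma$. Thus the value of $|t_v[w]|$ when $w\prec v$ is at most $\gamma$ times the value of $|g[w]|$ when $w\succ v$. These two cases have probabilities $\tau$ and $1-\tau$. Summing over $w$ and using (8),
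$$\mathbb E\big[\|t_v-t_v'\|^2\mid\tau\big]\le\frac{\gamma^2\tau}{1-\tau}\,\mathbb E\Big[\sum_{w\succ v,\ \ell(w)>R}g[w]^2\ \Big|\ \tau\Big]\le L\tau q^{2R}.$$
For $\tau>1/2$, the deterministic bound gives the same conclusion. Hence, for all $\tau$,
$$\mathbb E\big[\|t_v-t_v'\|^2\mid\tau\big]\le Lq^{2r}\,\tau e^{-a\zeta r\tau}.\tag{10}$$

Integrating (9) and (10) over $\tau$ and summing over $v$, we obtain
$$\mathbb E\big[\|t-t'\|_F^2+\lambda|t'|_0\big]\le Lp\,\frac{q^{2r}+\lambda b^r}{r^2}\le Lp\,\psi_1^+(\lambda).\qquad\square$$

### 7.2. Second case: the class $\mathcal G_2[d,p]$

Put $k=e^{-2\sqrt{a\Lambda}}/\lambda$ and $R=\lceil\log k\rceil$. Let $\nu_u\ge1$ be the number of non-zero entries in row $u$ of $\Omega$, and write $\nu(U)=\sum_{u\in U}\nu_u$.

For a vertex set $U$, let $\Pi_j$ be the coordinate projection of $\mathbb R^U$ onto $\{u\in U:\nu_u\le k^{1/(j+1)}\}$. Its kernel has dimension at most $\nu(U)k^{-1/(j+1)}$. Define
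$$B_U=-(\Omega_{UU})^{-1}\Omega_{UU^c},\qquad B_U'=-\sum_{j<R}z_j\,C_j(\Pi_jM_{UU}\Pi_j)\,\Pi_j\,\Omega_{UU^c}.$$
A non-zero entry in a given row of the $j$-th summand is reached by a walk of $j+1$ steps, with pauses allowed. Each step has at most $k^{1/(j+1)}$ choices. Hence each row of $B_U'$ has at most $Rk\le1/(\lambda\Lambda)$ non-zero entries.

The difference $C_j(M_{UU})-C_j(\Pi_jM_{UU}\Pi_j)\Pi_j$ has operator norm at most 2. It vanishes on every $y$ such that $y,M_{UU}y,\dots,M_{UU}^jy$ all lie in the range of $\Pi_j$. Its rank is therefore at most $(j+1)\nu(U)k^{-1/(j+1)}$. For $j\ge R$, we have
$$\|C_j(M_{UU})\|_F^2\le|U|\le e\,\nu(U)k^{-1/(j+1)}.$$
By (7), after shifting the index,
$$\|B_U-B_U'\|_F\le L\sqrt{\nu(U)}\sum_{j\ge1}\sqrt j\,\exp\Big(-\frac{aj}2-\frac{\log k}{2j}\Big).$$
Every exponential in this sum is at most $e^{-\sqrt{a\log k}}$. We use this bound for $j\le2\sqrt{\log(k)/a}$, and the bound $e^{-aj/2}$ for larger $j$. The sum is then at most $L(\log k)^{3/4}e^{-\sqrt{a\log k}}$. Since $\sqrt{\log k}=\sqrt\Lambda+O(1)$, we conclude that
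$$\|B_U-B_U'\|_F^2\le L\,\nu(U)\,\psi_2^+(\lambda).$$

By (1), $t_v$ is row $v$ of $B_{U_v}$. Let $t_v'$ be row $v$ of $B'_{U_v}$. Let $U(\tau)$ contain each vertex independently with probability $1-\tau$. Given $\tau_v=\tau$, the set $U_v$ has the law of $U(\tau)$ conditioned to contain $v$. Therefore
$$\mathbb E\|t-t'\|_F^2=\int_0^1\frac{\mathbb E\|B_{U(\tau)}-B'_{U(\tau)}\|_F^2}{1-\tau}\,d\tau\le Lp\,\psi_2^+(\lambda),$$
because $\mathbb E[\nu(U(\tau))]\le(1-\tau)(d+1)p$. Finally, $\lambda|t'|_0\le\lambda Rkp\le Lp\,\psi_2^+(\lambda)$. $\square$

## 8. Proofs of the Kullback bounds

### 8.1. Proof of Corollary 3.2

For the lower bound, choose $\lambda$ so that the count in Theorem 3.1(a) equals $2kp$. Any $t'$ with $|t'|_0\le kp$ vanishes on at least $kp$ of these entries. By (3), $\mathcal A_k(\Omega)\ge ck\lambda$.

For the upper bound, choose $\lambda$ so that the right side in Theorem 3.1(b) equals $k\lambda p/2$. With probability at least $1/2$, we have both $|t'|_0\le kp$ and $\|t-t'\|_F^2\le k\lambda p$. By (2), $\mathcal A_k(\Omega)\le Lk\lambda$.

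In both arguments, $k\lambda\asymp\psi_i^\pm(\lambda)$ and $\Lambda\asymp\log k$. For $i=1$, this gives $\lambda\asymp(k\log^2k)^{-1-\alpha}$. For $i=2$, it gives $\sqrt\Lambda=\sqrt{\log k}+O(1)$. The stated rates follow. $\square$

### 8.2. Proof of Theorem 4.2

We use the following bounds from [2, Theorem II.13]. The largest singular value of an $n\times j$ standard Gaussian matrix is at most $\sqrt n+\sqrt j+u$. If $j\le n$, the smallest is at least $\sqrt n-\sqrt j-u$. Each bound fails with probability at most $e^{-u^2/2}$. A union bound over supports shows that, with probability at least $1-e^{-n}$,
$$\|\mathbf Xy\|^2\le L(n+D\log p)\|y\|^2\quad\text{whenever }|y|_0\le2D.\tag{11}$$

Take $\Omega$ from Theorem 3.1(a) with $\lambda=1/n$. For each ordering, fix sets $m_v$ of predecessors of $v$ such that
$$t_v[w]^2\ge1/n\ \ (w\in m_v),\qquad|m_v|\le n,\qquad\sum_v|m_v|=\omega,$$
where the integer $\omega\ge cpn\psi_i^-(1/n)$ does not depend on the ordering. This is possible because each row has at most $\gamma^2n$ entries with square at least $1/n$. Our assumptions ensure that $\omega\ge p\log p\ge4p$. Also fix a best $D$-sparse Euclidean approximation $t_v^\circ$ of $t_v$, obtained by keeping its $D$ largest entries in absolute value.

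**A bound that is uniform over orderings.** Fix an ordering and subsets $m_v'\subset m_v$ with $\sum_v|m_v'|\ge\omega/2$. Define
$$V_v=\Big\{\mathbf X_{m_v'}y:\sum_{w\in m_v'}y[w]\,\mathrm{sign}(t_v[w])=0\Big\},\qquad Z_v=\frac{\|\Pi_{V_v}(\mathbf X_v-\mathbf Xt_v^{\circ*})\|^2}{s_v},$$
where $\Pi_{V_v}$ is the orthogonal projection onto $V_v$. Almost surely, $\sum_v\dim V_v\ge\omega/2-p\ge\omega/4$.

Given the columns that precede $v$, the variable $Z_v$ is non-central $\chi^2$ with $\dim V_v$ degrees of freedom. Its conditional Laplace transform at $z>0$ is therefore at most $(1+2z)^{-\dim V_v/2}$. Take $1+2z=e^{32}$. Successive conditioning gives $\mathbb E[\exp(-z\sum_vZ_v)]\le e^{-4\omega}$, so
$$\mathbb P\Big(\sum_vZ_v\le\omega/z\Big)\le e^{-3\omega}.$$
There are at most $p!\,2^\omega\le e^{2\omega}$ choices of the ordering and the subsets. Thus, with probability at least $1-e^{-\omega}\ge1-e^{-n}$,
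$$\sum_vZ_v>\omega/z\quad\text{for all these choices.}\tag{12}$$

**Conclusion.** Assume (11) and (12), and consider any $D$-sparse regression fit together with its ordering. If $\|\widehat t_v-t_v\|>1$, put $m_v'=\emptyset$. Otherwise, let $m_v'$ consist of those $w\in m_v$ for which $\widehat t_v[w]\,t_v[w]>0$. In both cases,
$$\|\widehat t_v-t_v\|^2\wedge1\ge|m_v\setminus m_v'|/n.$$
If $\sum_v|m_v'|<\omega/2$, then (2) gives $\mathcal K(\Omega;\widehat\Omega)\ge c\omega/n$, which suffices.

Suppose instead that $\sum_v|m_v'|\ge\omega/2$. By (4), the residual $\mathbf X_v-\mathbf X\widehat t_v^{\,*}$ is orthogonal to $V_v$. The choice of $t_v^\circ$ ensures that $\|\widehat t_v-t_v^\circ\|\le2\|\widehat t_v-t_v\|$. Hence, by (11),
$$s_vZ_v\le\|\mathbf X(\widehat t_v-t_v^\circ)^*\|^2\le L(n+D\log p)\|\widehat t_v-t_v\|^2.$$
Rows with $\|\widehat t_v-t_v\|>1$ have $Z_v=0$. Summing over the other rows and applying (2) and (12), we obtain $\mathcal K(\Omega;\widehat\Omega)\ge c\omega/(n+D\log p)$, as claimed.

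**The converse.** By Proposition 4.1 and Corollary 4.2 of [17], maximum likelihood on a fixed graph with parent sets $m_v$ of size at most $n/2$ has risk at most
$$\mathcal K(\Omega;\Omega_m)+L\sum_v\frac{|m_v|+1}n,$$
where $\Omega_m$ is the best Kullback approximation of $\Omega$ in the model. Apply Theorem 3.1(b) with $\lambda=1/n$, choose an ordering that achieves its bound, and let $m_v$ be the support of $t_v'$. The result follows from (2). $\square$

### 8.3. Proof of Theorem 4.3

The complexity functions $H_i$ of [17] are at most $\log p$ for our collection of models. Our penalty therefore satisfies condition (7) of that paper. For small $c_K$, its assumption $(\mathbb H_{K,\eta})$ also holds, since it only asks that $|m|(1+\sqrt{2H_i(|m|)})^2/(n-|m|)$ stay below a positive constant depending on $K$. For each fixed ordering, Theorem 4.4 of [17] then gives
$$\mathbb E\big[\mathcal K(\Omega;\widetilde\Omega_\prec)\big]\le L\inf_m\Big[\mathcal K(\Omega;\Omega_m)+\sum_vpen(m_v)+\frac pn\Big]+Ln^{5/2}\big[p+\mathcal K(\Omega;I)\big]e^{-cn}.$$
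The last term is at most $Lp/n$ on $\mathcal B_{\rm op}(\gamma)$. Apply Theorem 3.1(b) with $\lambda=\log(p)/n$. Since $\lambda$ is small, $1/(\lambda\Lambda)\le D$, and the support of $t'$ is an allowed model. Its penalty is at most $L\lambda|t'|_0$. Using (2) and averaging over the ordering proves the upper bound.

For the lower bound, apply the singular value bounds of Section 8.2 with $u=\sqrt n/4$. As $c_K$ and $\log(p)/n$ are small, with probability at least $1/2$ we have
$$\frac{\|y\|^2}{4\gamma}\le\frac{\|\mathbf Xy\|^2}n\le4\gamma\|y\|^2\quad\text{whenever }|y|_0\le D+1.$$
On this event, consider any ordering, any $v$, the selected set $m$, and any $w\in m$. Comparing the criterion at $m$ and at $m\setminus\{w\}$ gives
$$\frac{2\log p}n\le\log\frac{\widehat s_{v,m\setminus\{w\}}}{\widehat s_{v,m}}\le\frac{\widehat t_v[w]^2\,\|\mathbf X_w\|^2}{n\,\widehat s_{v,m}}\le16\gamma^2\,\widehat t_v[w]^2.$$
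The middle inequality follows by setting the $w$-th coefficient to zero without refitting. Thus every non-zero fitted coefficient has square at least $\log(p)/(8\gamma^2n)$.

Take $\Omega$ from Theorem 3.1(a), with $\lambda$ a sufficiently small constant multiple of $\log(p)/n$. Each of the $cp\,\psi_i^-(\lambda)/\lambda$ entries provided there is estimated with error at least $\sqrt\lambda$, whether or not it is selected. Inequality (3) gives the lower bound for all orderings at once. $\square$

### 8.4. Proof of Proposition 4.4

Let $\widehat\Sigma=\mathbf X^*\mathbf X/n$, and let $\check\Omega$ maximize the likelihood over the compact set $\mathcal G_2[d,p]$. Strong convexity of $-\log\det$ on $\mathcal B_{\rm op}(\gamma)$, optimality of $\check\Omega$, and the Cauchy–Schwarz inequality give, in that order,
$$\frac{\|\check\Omega-\Omega\|_F^2}{2\gamma^2}\le2\mathcal K(\Omega;\check\Omega)\le tr\big[(\check\Omega-\Omega)(\Sigma-\widehat\Sigma)\big]\le\sqrt{2(d+1)p}\;\|\check\Omega-\Omega\|_F\,|\widehat\Sigma-\Sigma|_\infty,$$
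where $|\cdot|_\infty$ is the largest absolute entry. It follows that $\mathcal K(\Omega;\check\Omega)\le Lp\,|\widehat\Sigma-\Sigma|_\infty^2$. Bernstein's inequality and a union bound give $\mathbb E|\widehat\Sigma-\Sigma|_\infty^2\le L\log(p)/n$. $\square$
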